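\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\ResIST}{\texttt{ResIST}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\allowdisplaybreaks

\title{ResIST Revisited: A Sharp Error Floor, and\\ Exact Linear Convergence with Shifted Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ResIST{} trains a ResNet of depth $H$ by dealing its blocks to $S$ workers, who take $\ell$ local steps between synchronizations. Its convergence theorem asserts that the training loss of a wide network tends to zero linearly. We show that this is false and prove two replacements. First, a deep network with the usual $1/S$ rescaling converges linearly to an error floor of order $(SH)^{-2}$, and this order is sharp up to logarithms. Without rescaling, the floor does not shrink with depth. Second, one forward pass per round, used to shift the workers' targets, removes the floor. The loss then tends to zero linearly, for arbitrary balanced partitions and, with the standard smooth activations, at every depth. For $n$ well-conditioned examples, the number of rounds per unit of log-accuracy falls from the claimed $O(n^2\ell SH^2)$ to $O(1+n/\ell+n/H)$, and the required width is smaller as well.
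\end{abstract}

\section{Introduction}
\textbf{Background.}
A ResNet remains a usable network when residual blocks are deleted \citep{huang}. \citet{dun} turned this into the distributed method \ResIST. Each worker receives a shallow sub-ResNet and trains it in isolation, and the blocks are then reassembled and dealt again. Theorem~3.1 of their paper states that, for the overparameterized ResNet of \citet{du}, the loss of the assembled network decreases geometrically to zero. Their introduction mentions an error neighborhood, but the theorem contains none. The stated rate also gets worse as $\ell$, $S$ or $H$ grows, so it predicts no benefit from local steps.

\medskip\noindent
\textbf{This paper.}
We keep that architecture, initialization and aggregation rule. Our contributions are:
\begin{itemize}
\item We prove that a shift of the workers' targets gives linear convergence to \emph{zero} loss (Theorem~\ref{thm:exact}). The step size need not shrink with $S$, and local steps now reduce the number of rounds. Table~\ref{tab} compares the bounds.
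\item We prove that the unmodified method, evaluated with rescaled blocks, converges linearly to a floor of order $(SH)^{-2}$ on deep networks, for any number of local steps (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound, and a constant lower bound without rescaling (Theorem~\ref{thm:lower}). Thus the published theorem fails (Corollary~\ref{cor}), and neither greater width nor a smaller step repairs it.
\end{itemize}

\section{Sub-ResNet Training}
\subsection{Model Architecture}
The data are unit vectors $x_1,\dots,x_n$ with labels $|y_i|\le1$. The activation $\sigma$ is nonconstant, and $\sigma,\sigma'$ are Lipschitz. Let $Z\sim N(0,1)$, $c_\sigma=1/\E\sigma(Z)^2$, $0<c_{res}<1$ and $\tau=c_{res}/H$. A \emph{gain} $g=(g_2,\dots,g_H)\in[0,1]^{H-1}$ defines the network
\[
x^1=\sqrt{\tfrac{c_\sigma}{m}}\,\sigma(W^1x),\qquad
x^h=x^{h-1}+\tfrac{\tau g_h}{\sqrt m}\,\sigma(W^hx^{h-1})\quad(2\le h\le H)
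\]
of width $m$, with output $a^\top x^H$. The parameters $\theta=(\theta^1,\dots,\theta^{H+1})=(W^1,\dots,W^H,a)$ start at $\theta_0$, which has independent $N(0,1)$ entries. Write $f_g(\theta)\in\R^n$ for the outputs on the data, $L_g=\frac12\norm{f_g-y}^2$, and $|g|=\sum_hg_h$.

\subsection{Sub-ResNet Construction}
In round $t$, worker $v\in[S]$ holds the blocks marked by a \emph{mask} $M_{t,v}\in\{0,1\}^{H-1}$. Let $\avg_v$ denote the average over workers. We assume throughout that the partitions are \emph{balanced}: every mask has exactly $k\ge1$ ones, and $p=\avg_vM_{t,v}$ has positive entries and is the same in every round. Thus $|p|=k$. Every worker holds $W^1$ and $a$, and we set $p_1=p_{H+1}=1$.

The main example is \emph{random dealing}. A fixed set of blocks is held by everyone, and the rest are split uniformly at random into $S$ equal groups, independently of $\theta_0$. If $O(1)$ blocks are shared, then $k=\Theta(H/S)$.

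The assembled network can be evaluated in two ways. The \emph{unscaled} network $f_\one$ is the one in the theorem of \citet{dun}. The \emph{rescaled} network $f_p$ multiplies each dealt block by $1/S$, as their experiments do.

\subsection{Distributed Training}
Algorithm~\ref{alg} contains both methods that we study. With plain targets it is \ResIST{} with full-batch local steps, as analyzed by \citet{dun}. With shifted targets, each worker tries to change its own outputs by a fraction $\gamma$ of the change that the assembled network $f_g$ needs.

\begin{algorithm}[ht]
\caption{\ResIST{} with plain or shifted targets}\label{alg}
\begin{algorithmic}
\FOR{$t=0,1,2,\dots$}
\FOR{each worker $v$ in parallel}
\STATE Set $y_{t,v}=y$ (\emph{plain}), or $y_{t,v}=f_{M_{t,v}}(\theta_t)+\gamma\,(y-f_g(\theta_t))$ (\emph{shifted}).
\STATE Starting from $\theta_t$, take $\ell$ gradient steps of size $\eta$ on $\frac12\norm{f_{M_{t,v}}(\theta)-y_{t,v}}^2$.
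\ENDFOR
\STATE Obtain $\theta_{t+1}$ by averaging each layer over the workers that hold it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}
The shift needs one forward pass of the assembled network per round. The workers can relay this pass among themselves by sending $O(Hnm)$ numbers, whereas dealing the blocks already moves on the order of $Hm^2$, and our widths have $m\ge n$. Each worker then receives $n$ residuals. No worker stores the whole model, and nothing is backpropagated through it.

\section{Theoretical Results}
Below, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\sigma$. For a standard Gaussian vector $\omega$, define the $n\times n$ matrices
\[
\Sigma_{ij}=c_\sigma\operatorname{Cov}\big(\sigma(\omega^\top x_i),\sigma(\omega^\top x_j)\big),\qquad
(K_0)_{ij}=\Sigma_{ij}+c_\sigma\ip{x_i,x_j}\,\E\big[\sigma'(\omega^\top x_i)\sigma'(\omega^\top x_j)\big].
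\]
We assume $K_0\succ0$ and set
\[
\lambda=\lambda_{\min}(K_0),\qquad \kappa=n/\lambda,\qquad s=\min\{\eta\ell,1/\lambda\}.
\]
Call $\sigma$ \emph{sign-stable} if none of its Hermite coefficients $\sigma_q(\beta)=\E[\sigma(\beta Z)\mathrm{He}_q(Z)]/\sqrt{q!}$ changes sign as $\beta$ ranges over $(0,\infty)$. Softplus, sigmoid, tanh, erf, GELU and SiLU are all sign-stable. If $\sigma$ is not a polynomial and no two inputs are parallel, then $K_0\succeq\Sigma\succ0$. Both facts are proved in Lemma~\ref{lem:act}.

\begin{thm}[Exact convergence with shifted targets]\label{thm:exact}
Let $g\in\{\one,p\}$ and $\eps^2=\tau^2|g|\le1/H$. Assume that $\sigma$ is sign-stable or that $\kappa\eps^2\le c$. Let the masks be chosen in any way, even adaptively, from a set $\mathcal M$ fixed before initialization. Suppose that $\eta\le c/n$, $n\eps^2s\le1$, $0<\gamma\le c$, and
\[
m\ge C\kappa^3(1+\kappa\eps^2)\,\log\tfrac{2n}{\delta}\,\log\tfrac{2nmH|\mathcal M|}{\delta}.
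\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} with shifted targets satisfies
\[
L_g(\theta_t)\le(1+Cns)\,(1-c\gamma\lambda s)^t\,L_g(\theta_0)\qquad\text{for all }t\ge0.
\]
\end{thm}

The step $\eta=(c/n)\min\{1,H/\ell\}$ is always allowed. With constant $\gamma$, it reaches relative loss $\epsilon_0$ in $O((1+\kappa/\ell+\kappa/H)\log((2+\kappa)/\epsilon_0))$ rounds. For $g=p$ and $k=\Theta(H/S)$, one may replace $H$ by $SH$ in both expressions. For $T$ rounds of random dealing we can condition on the masks and take $|\mathcal M|\le ST$. To cover all masks and all times, take $|\mathcal M|\le2^H$.

\begin{table}[ht]
\centering
\caption{Bounds for reaching zero loss, up to logarithms and at constant $\delta$. \citet{dun} use the Gram matrix $\mathbf K^{(H)}$ of the last block, whose entries are $O(H^{-2})$. We write $\lambda_*=H^2\lambda_{\min}(\mathbf K^{(H)})=O(1)$ and $\kappa_*=n/\lambda_*=\Omega(n)$. The constants $\lambda$ and $\lambda_*$ differ in general, and the rows compare directly whenever $\lambda=\Omega(\lambda_*)$, for example when $\lambda=\Omega(1)$.}\label{tab}
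\medskip\small
\begin{tabular}{lccc}
\toprule
& Width & Step size & Rounds\\\midrule
Claimed by \citet{dun}, plain targets & $\kappa_*^4H^2+\kappa_*^2H^4$ & $\lambda_*/(n^2\ell^2S)$ & $\kappa_*^2\ell SH^2$\\
Theorem~\ref{thm:exact}, all masks and all times & $\kappa^3H+\kappa^4$ & $\min\{1,H/\ell\}/n$ & $1+\kappa/\ell+\kappa/H$\\
Theorem~\ref{thm:exact}, $T$ rounds of random dealing & $\kappa^3+\kappa^4/H$ & $\min\{1,H/\ell\}/n$ & $1+\kappa/\ell+\kappa/H$\\\bottomrule
\end{tabular}
\end{table}

The next two theorems concern the unmodified method. Fix any horizon $T\ge1$ and put
\[
N=\frac{2nHST(1+1/\lambda)}{c_{res}\,\delta},\qquad Y=1+y^\top K_0^{-1}y.
\]

\begin{thm}[Convergence of \ResIST{} to a floor]\label{thm:upper}
Use plain targets and random dealing, and let $\eps^2=\tau^2k$. Suppose that $\kappa\eps^2\le c$, $\eta\le c/n$ and $m\ge N^C$, with $\ell$ arbitrary. Then, with probability at least $1-\delta$, for all $t\le T$,
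\[
L_p(\theta_t)\le2\big(1-\tfrac{\lambda s}{4}\big)^{2t}L_p(\theta_0)+C\,nY\eps^4(1+\kappa^2\eps^2)\log^4N.
\]
\end{thm}

\begin{thm}[Lower bounds on the floor]\label{thm:lower}
Use plain targets, softplus $\sigma$, and any masks independent of $\theta_0$. Suppose that $\Sigma\succ0$, and let $\nu=1+\one_n^\top\Sigma^{-1}\one_n$. Let $\eta\le c/n$ and $m\ge(N\nu)^C$, with $\ell$ and the labels arbitrary. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $L_\one(\theta_T)\ge c\,\delta^2(n/\nu)\,\tau^2(H-1-k)^2$.
\item[(b)] If $\tau k\le c$ and $\sum_hp_h(1-p_h)\ge k/4$, then $L_p(\theta_T)\ge c\,\delta^2(n/\nu)\,(\tau^2k)^2$.
\end{enumerate}
\end{thm}

For random dealing, the conditions in (b) hold when $c_{res}$ is a small constant, $S\ge2$, and at least half of each worker's blocks are dealt. To see that the bounds match, take $\ip{x_i,x_j}=1/2$ for $i\ne j$ and $y=\one_n$. Then $\Sigma$ is a combination of $I$ and $\one_n\one_n^\top$ with positive constant coefficients, so $\lambda,Y,\nu=\Theta(1)$. With $k=\Theta(H/S)$, $SH\ge Cn^2$ and constant $\delta$, the floor of the rescaled network is $\widetilde\Theta(n/(SH)^2)$. That of the unscaled network is $\Omega(n)$.

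\begin{cor}\label{cor}
Theorem~3.1 of \citet{dun} fails for $n=1$, $H=4$, $S=2$, softplus $\sigma$ and any small $c_{res}$, whether the assembled network is $f_\one$ or $f_p$.
\end{cor}
\begin{proof}
Deal blocks $2$ and $3$ and share block $4$, so that $k=2$. Fix $\ell$ and any sufficiently small $\eta$. By Theorem~\ref{thm:lower} there is $c_1>0$ such that, for every $T$ and all large $m$, $L(\theta_T)\ge c_1$ with probability at least $0.9$. Also $L(\theta_0)\le C$ with probability at least $0.9$. The claimed theorem gives $L(\theta_T)\le\rho^TL(\theta_0)$ with probability at least $0.9$ for all large $m$, where $\rho<1$ is independent of $m$ and $T$. This is contradictory once $C\rho^T<c_1$.
\end{proof}

The published proof breaks at its Lemma~B.9, which bounds the difference between the outputs of a sub-ResNet and of the whole network by a multiple of $\eta$. These outputs already differ before the first step.

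Our proofs use \emph{cross kernels}, the inner products between gradients of networks with different gains. With shifted targets, a round multiplies the residual by approximately $I-\gamma\bar A_t\varphi$, where $\bar A_t$ is an averaged cross kernel and $\varphi$ describes $\ell$ local steps. Although $\bar A_t$ is not a Gram matrix, we show that it is symmetric and positive definite. All rounds then contract the same norm, the one defined by $\varphi$.

The floor has a simple origin. The mean hidden activation follows an Euler scheme for a scalar differential equation. A sub-ResNet and the rescaled network integrate this equation for the same time with different steps, and the unscaled network integrates it for longer. The mismatch creates a direction in the last layer that affects the assembled network but no sub-ResNet. The random initial weight in that direction is never trained.

\section{Related Work}
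Independent subnetwork training was introduced by \citet{yuan}. \citet{liao} prove linear convergence to a neighborhood for networks with one hidden layer and masked neurons. \citet{shulgin} characterize an irreducible bias on quadratic objectives, so the existence of a bias in subnetwork training is known. \citet{singh} prove convergence to stationary points when every forward pass uses the whole model and only gradients are masked. \emph{We determine the size of the bias for nonlinear ResNets split by depth, and we reach zero loss while all local steps use only sub-ResNets.}

\citet{hayou} study the regularizing effect of stochastic depth. Building on \citet{chizat}, \citet{maass} show that stochastic depth and gradient masking agree as the depth grows, with error $O(H^{-1/2})$ over a bounded training time, in a different scaling. \emph{Our results cover local steps and arbitrary horizons, and the residual floor $O(1/(SH))$ comes from a cancellation between the workers of a partition.}

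The shifted target is a damped form of the coarse-grid equation in the full approximation scheme of \citet{brandt}. Multilevel ideas have been applied to ResNets by \citet{gunther} and \citet{gaedke}, and the control variates of \citet{karimireddy} play a similar role for gradients. \emph{Our contribution here is the global convergence guarantee.}

The kernel method follows \citet{jacot}, \citet{du} and \citet{lee}. We use Gaussian conditioning for the backward pass as in \citet{arora} and \citet{yang}, and sup-norm bounds on backpropagated vectors as in \citet{liu}. The weighted norm that makes aggregation nonexpansive is familiar from component averaging \citep{gordon}. Smaller widths are available for centralized training \citep{gulcu}, and we make no claim about that case.

\section{Conclusion}
In the kernel regime, \ResIST{} has an error floor. Rescaling lowers it from a constant to order $(SH)^{-2}$, and shifted targets remove it. Our analysis is limited to smooth activations and full-batch local steps. We have not optimized the polynomial widths in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and we do not know whether Theorem~\ref{thm:exact} needs sign-stability at small depth.

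\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov, R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Brandt(1977)]{brandt} A.~Brandt. Multi-level adaptive solutions to boundary-value problems. \emph{Math. Comp.} 31, 1977.
\bibitem[Chizat(2025)]{chizat} L.~Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.
\bibitem[Du et~al.(2019)]{du} S.~Du, J.~Lee, H.~Li, L.~Wang, X.~Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem[Dun et~al.(2022)]{dun} C.~Dun, C.~Wolfe, C.~Jermaine, A.~Kyrillidis. ResIST: Layer-wise decomposition of ResNets for distributed training. \emph{UAI}, 2022. arXiv:2107.00961.
\bibitem[Gaedke-Merzh\"auser et~al.(2020)]{gaedke} L.~Gaedke-Merzh\"auser, A.~Kopani\v{c}\'akov\'a, R.~Krause. Multilevel minimization for deep residual networks. arXiv:2004.06196, 2020.
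\bibitem[Gordon and Gordon(2005)]{gordon} D.~Gordon, R.~Gordon. Component-averaged row projections: A robust, block-parallel scheme for sparse linear systems. \emph{SIAM J. Sci. Comput.} 27, 2005.
\bibitem[Gulcu(2019)]{gulcu} T.~Gulcu. Stronger convergence results for deep residual networks. arXiv:1911.04351, 2019.
\bibitem[G\"unther et~al.(2020)]{gunther} S.~G\"unther, L.~Ruthotto, J.~Schroder, E.~Cyr, N.~Gauger. Layer-parallel training of deep residual neural networks. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem[Hayou and Ayed(2021)]{hayou} S.~Hayou, F.~Ayed. Regularization in ResNet with stochastic depth. \emph{NeurIPS}, 2021.
\bibitem[Huang et~al.(2016)]{huang} G.~Huang, Y.~Sun, Z.~Liu, D.~Sedra, K.~Weinberger. Deep networks with stochastic depth. \emph{ECCV}, 2016.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
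\bibitem[Karimireddy et~al.(2020)]{karimireddy} S.~Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, A.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Lee et~al.(2019)]{lee} J.~Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem[Liao and Kyrillidis(2022)]{liao} F.~Liao, A.~Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. \emph{TMLR}, 2022.
\bibitem[Liu et~al.(2020)]{liu} C.~Liu, L.~Zhu, M.~Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem[Maass and Chizat(2026)]{maass} J.~Maass, L.~Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
\bibitem[Shulgin and Richt\'arik(2023)]{shulgin} E.~Shulgin, P.~Richt\'arik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
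\bibitem[Singh et~al.(2025)]{singh} V.~Singh, Z.~Khalid, P.~Cagnasso, E.~Oyallon, E.~Belilovsky. Model parallelism with subnetwork data parallelism. arXiv:2507.09029, 2025.
\bibitem[Yang(2020)]{yang} G.~Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem[Yuan et~al.(2019)]{yuan} B.~Yuan et al. Distributed learning of deep neural networks using independent subnet training. arXiv:1910.02120, 2019.
\end{thebibliography}

\appendix
\section{Proofs for \ResIST}
Superscripts $h$ index layers. Unmarked norms, and $O(\cdot)$ applied to vectors and matrices, refer to the Euclidean, $L^2$ or operator norm. Let $\mathcal G$ be a fixed finite set of gains that contains the evaluated gain and all masks in use. Define
\[
\iota=\log(2nmH|\mathcal G|/\delta),\qquad \mathcal B(R)=\{\theta:\norm{\theta^h-\theta_0^h}_F\le R\text{ for every }h\}.
\]
Let $\mu_h(g)=\tau g_h$ for $2\le h\le H$, and $\mu_1=\mu_{H+1}=1$. For one input $x$, put $z^1=W^1x$, $z^h=W^hx^{h-1}$, and
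\[
d^H=a,\qquad u^h=\sigma'(z^h)\odot d^h,\qquad d^{h-1}=d^h+\tfrac{\tau g_h}{\sqrt m}(W^h)^\top u^h .
\]
The gradients of the output with respect to $W^1$, $W^h$ and $a$ are
\begin{equation}\label{eq:grad}
\sqrt{c_\sigma/m}\;u^1x^\top,\qquad \tau g_h\,u^h(x^{h-1})^\top/\sqrt m,\qquad x^H .
\end{equation}
They form the rows of the Jacobians $J_g^h(\theta)=\partial f_g/\partial\theta^h$. We write $J_g$ for the Jacobian in all layers.

We now define infinite-width counterparts, jointly for $g\in\mathcal G$ and $i\in[n]$. A \emph{Gaussian copy} of a family of random variables is a centered Gaussian family with the same matrix of second moments, independent of everything defined before it. Let $Z^1(i)=Z_g^1(i)=\omega^\top x_i$ and $X^1=X_g^1=\sqrt{c_\sigma}\,\sigma(Z^1)$. For $h=2,\dots,H$, let $(Z_g^h(i))_{g,i}$ be a Gaussian copy of $(X_g^{h-1}(i))_{g,i}$, and set
\[
X_g^h=X_g^{h-1}+\tau g_h\sigma(Z_g^h).
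\]
Next let $D_g^H(i)=D$ be one new independent $N(0,1)$ variable. Going down in $h$, set
\[
U_g^h=\sigma'(Z_g^h)D_g^h,\qquad D_g^{h-1}=D_g^h+\tau g_hV_g^h,
\]
where $(V_g^h(i))_{g,i}$ is a Gaussian copy of $(U_g^h(i))_{g,i}$. The $D$'s are independent of the $Z$'s. Since $\tau H\le1$, all second moments are at most $C$.

Let $\Phi_g^h:\mathcal H^h\to\R^n$ be the operator whose $i$th row, in analogy with \eqref{eq:grad}, is
\[
\sqrt{c_\sigma}\,U_g^1(i)\otimes x_i\quad(h=1),\qquad
\tau g_h\,U_g^h(i)\otimes X_g^{h-1}(i)\quad(2\le h\le H),\qquad
X_g^H(i)\quad(h=H+1).
\]
For $h\le H$, $\mathcal H^h$ is the corresponding Hilbert tensor product. The space $\mathcal H^{H+1}\subset L^2$ is the finite-dimensional span of $1$, the $X^1(i)$ and the $X_g^H(i)$. On $\mathcal H=\bigoplus_h\mathcal H^h$ define
\[
\Psi_g=\big(p_h^{-1/2}\Phi_g^h\big)_{h=1}^{H+1},\qquad
K^h_{gg'}=\Phi_g^h(\Phi_{g'}^h)^*,\qquad\text{so that}\qquad
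\Psi_g\Psi_{g'}^*=\sum_hp_h^{-1}K^h_{gg'} .
\]
We abbreviate $\Psi_{M_{t,v}}$ to $\Psi_{t,v}$.

\subsection{Proof Sketch}
Lemma~\ref{lem:conc} shows that the $K^h_{gg'}$ approximate the true cross kernels near initialization. Lemma~\ref{lem:struct} describes their structure, and Lemma~\ref{lem:round} expresses one round in terms of them. Theorem~\ref{thm:exact} then follows by induction on the rounds. For plain targets, Lemma~\ref{lem:track} reduces training to a nonexpansive linear iteration on $\mathcal H$ with a Gaussian starting point. Both bounds on the floor come from that iteration.

\subsection{Cross Kernels}
\begin{lem}[Concentration and stability]\label{lem:conc}
Let $R\ge1$, $m\ge C\iota R^2$ and $\zeta=CnR\sqrt{\iota/m}$. With probability at least $1-\delta/4$, for all $g,g'\in\mathcal G$, $\theta,\theta'\in\mathcal B(R)$ and $h$,
\[
\norm{J_g^h(\theta)}\le C\sqrt n\,\mu_h(g),\qquad
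\norm{J_g^h(\theta)J_{g'}^h(\theta')^\top-K_{gg'}^h}\le\tfrac13\mu_h(g)\mu_h(g')\,\zeta .
\]
\end{lem}
\begin{proof}
Fix two pairs (gain, input), and mark the quantities of the second by primes. Each Gaussian or Bernstein estimate below fails with probability at most $e^{-C\iota}$, which permits a union bound over pairs, layers and coordinates. At initialization, $\norm{W^h}\le3\sqrt m$ for $h\ge2$, $\norm{W^1x_i},\norm a\le2\sqrt m$, and $\norm a_\infty\le C\sqrt\iota$. Since $(1+C\tau)^H\le e^C$, we have $\norm{x^h}\le C$ and $\norm{d^h},\norm{u^h}\le C\sqrt m$ throughout $\mathcal B(R)$. This proves the first bound.

\emph{Forward pass at $\theta_0$.} Track the Gram matrix of $(x^h,x'^h)$ and the two numbers $\ip{\one_m,x^h}/\sqrt m$ and $\ip{\one_m,x'^h}/\sqrt m$. Let $e_h$ be their largest deviation from the corresponding second and first moments of $(X^h,X'^h)$. Bernstein's inequality gives $e_1\le C\sqrt{\iota/m}$. Given the earlier layers, the coordinate pairs of $(z^h,z'^h)$ are i.i.d.\ Gaussian, with covariance the Gram matrix of $(x^{h-1},x'^{h-1})$. Each tracked quantity changes by $O(\tau)$ multiples of terms of the form
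\[
\ip{\sigma(z^h),x'^{h-1}}/\sqrt m,\qquad \ip{\sigma(z^h),\one_m}/m,\qquad \ip{\sigma(z^h),\sigma(z'^h)}/m .
\]
Each term is within $C\sqrt{\iota/m}$ of its conditional mean. Replacing the terms by their conditional means gives exactly the recursion for the limiting moments.

These means are Lipschitz in the tracked quantities. Indeed, let $\psi$ be Lipschitz and let $Z,Z'$ be standard with correlation $\rho$. Then $\E\psi(\beta Z)\psi(\beta'Z')$ is Lipschitz in bounded $\beta,\beta'$, and its $\rho$-derivative $\beta\beta'\E\psi'(\beta Z)\psi'(\beta'Z')$ is bounded. Moreover $(\beta,\beta',\rho)$ is Lipschitz in the covariance while the variances are bounded below. They are while $e_{h-1}\le c$, because $\E(X^h)^2\ge\operatorname{Var}X^1>0$. Hence $e_h\le(1+C\tau)e_{h-1}+C\tau\sqrt{\iota/m}$, and $e_h\le C\sqrt{\iota/m}$ by induction. Applying the same reasoning to $\psi=\sigma'$, the matrices $\Gamma_j=\operatorname{diag}(\sigma'(z^j)\odot\sigma'(z'^j))$ satisfy
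\[
\gamma_j:=\operatorname{tr}\Gamma_j/m=\E[\sigma'(Z^j)\sigma'(Z'^j)]+O(\sqrt{\iota/m}).
\]

\emph{Backward pass at $\theta_0$.} Let $\Pi_h$ project onto the span of $x^{h-1}$ and $x'^{h-1}$. Put $\widetilde W^h=W^h(I-\Pi_h)+\widehat W^h\Pi_h$, where $\widehat W^h$ is a new standard Gaussian matrix. By successive conditioning, the $\widetilde W^h$ are independent standard Gaussian matrices. They are independent of $\mathcal F=(a,W^1,(W^j\Pi_j)_{j\ge2})$, which determines both forward passes. Decompose
\[
(W^h)^\top u^h/\sqrt m=(\widetilde W^h)^\top u^h/\sqrt m+\Pi_h(W^h-\widehat W^h)^\top u^h/\sqrt m .
\]
Given all the matrices, the last term is the image of the Gaussian vector $a$ under a map of rank at most two and norm at most $C$. So its norm is at most $C\sqrt\iota$. The vectors $d^h,u^h,d'^h,u'^h$ are determined by $\mathcal F$ and $(\widetilde W^j)_{j>h}$. Given these, the first term and its primed version have i.i.d.\ centered Gaussian coordinate pairs, with covariance the Gram matrix of $(u^h,u'^h)$ divided by $m$.

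It follows that $\norm{d^{h-1}}_\infty\le\norm{d^h}_\infty+C\tau\sqrt\iota$, so $\norm{d^h}_\infty\le C\sqrt\iota$ for all $h$. It also follows that $Q_{j,h}=\ip{d^h,\Gamma_jd'^h}/m$ satisfies
\[
Q_{j,H}=\gamma_j+O(\sqrt{\iota/m}),\qquad
Q_{j,h-1}=Q_{j,h}+\tau^2g_hg'_h\,\gamma_jQ_{h,h}+O(\tau\sqrt{\iota/m}).
\]
Here we used Gaussian tails for the two cross terms and Bernstein's inequality for the quadratic ones. The numbers $\E[\sigma'(Z^j)\sigma'(Z'^j)]\,\E[D^hD'^h]$ obey this recursion exactly, with $\gamma_j$ replaced by its limit. Gr\"onwall's inequality for the maximal error over $j$ gives $\ip{u^h,u'^h}/m=Q_{h,h}=\E[U^hU'^h]+O(\sqrt{\iota/m})$. By \eqref{eq:grad}, each kernel entry at $\theta_0$ has error $O(\mu_h(g)\mu_h(g')\sqrt{\iota/m})$.

\emph{Perturbation.} Let $\Delta$ denote the change from $\theta_0$ to $\theta\in\mathcal B(R)$. We have $\norm{\Delta z^1}\le R$ and
\[
\norm{\Delta z^h}\le C\sqrt m\norm{\Delta x^{h-1}}+CR,\qquad
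\norm{\Delta x^h}\le\norm{\Delta x^{h-1}}+C\tau\norm{\Delta z^h}/\sqrt m .
\]
Thus $\norm{\Delta x^h}\le CR/\sqrt m$ and $\norm{\Delta z^h}\le CR$. Next, $\norm{\Delta d^H}\le R$, and the sup-norm bound at $\theta_0$ gives
\[
\norm{\Delta u^h}\le C\norm{\Delta d^h}+CR\sqrt\iota,\qquad
\norm{\Delta d^{h-1}}\le\norm{\Delta d^h}+C\tau(\norm{\Delta u^h}+R).
\]
So $\norm{\Delta u^h}\le CR\sqrt\iota$, and each gradient in \eqref{eq:grad} changes by $O(\mu_h(g)R\sqrt{\iota/m})$. Passing from entries to operator norms costs a factor $n$.
\end{proof}

\begin{lem}[Structure of the limit]\label{lem:struct}
Let $g\in\{\one,p\}$, $\eps^2=\tau^2|g|$, and let $M,M'$ be masks. Define
\[
K=\sum_hK^h_{MM},\qquad A_{t,v}=\Psi_g\Psi_{t,v}^*,\qquad \bar A_t=\avg_vA_{t,v}.
\]
\begin{enumerate}
\item[(a)] There is a Lipschitz function $b$ on $[0,1]$, depending only on $\sigma$, such that for every $g'\in\mathcal G$,
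\[
b^h_{g'}:=\E X^h_{g'}(i)=b\Big(\tau\sum_{j\le h}g'_j\Big)+O(\tau^2|g'|).
\]
\item[(b)] Neither $K$ nor $b^H_M$ depends on $M$, and $K_0\preceq K\preceq CnI$. Each $A_{t,v}$ is symmetric. There are matrices $K_0\preceq K_c\preceq A_c\preceq CK_c$ with
\[
\norm{K-K_c}+\norm{K^1_{MM'}+K^{H+1}_{MM'}-K_c}+\avg_v\norm{A_{t,v}-A_c}\le Cn\eps^2 .
\]
If $g=p$, then $\norm{A_{t,v}-K}\le Cn\eps^2$ for every $v$.
\item[(c)] If $\sigma$ is sign-stable or $\kappa\eps^2\le c$, then $\bar A_t\succeq(\lambda/2)I$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The inputs are unit vectors, so the law of $X^h_{g'}(i)$ does not depend on $i$. Let $\varsigma^2=\operatorname{Var}X^1(i)$, and let $F(x)=\E\sigma(\sqrt{x^2+\varsigma^2}\,Z)$, which is Lipschitz. The increments of $X^h_{g'}$ are independent, so $\operatorname{Var}X_{g'}^h=\varsigma^2+O(\tau^2|g'|)$. Therefore
\begin{equation}\label{eq:euler}
b_{g'}^h=b_{g'}^{h-1}+\tau g'_h\big(F(b_{g'}^{h-1})+O(\tau^2|g'|)\big).
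\end{equation}
This is an Euler scheme for $b'=F(b)$ with $b(0)=\sqrt{c_\sigma}\,\E\sigma(Z)$. Its local errors $O(\tau^2g_h'^2+\tau^3g'_h|g'|)$ sum to $O(\tau^2|g'|)$, and Gr\"onwall's inequality proves (a).

Since $b(0)^2+\varsigma^2=1$, the initial slope $F(b(0))=\E\sigma(Z)$ has the sign of $b(0)$. So $b$ either vanishes identically or moves monotonically away from zero. In both cases
\begin{equation}\label{eq:b}
b(x)^2\le b(x)b(x')\le Cb(x)^2\qquad(0\le x\le x'\le1).
\end{equation}

(b) Skipped blocks do nothing, so $K$ and $b_M^H$ depend only on $k$. For any fixed pair of gains $g,g'$, induction over the layers shows that the $(i,j)$ entry of $K^h_{gg'}$ is a function of $\ip{x_i,x_j}$. Hence these matrices are symmetric. Let $\circ$ be the entrywise product. By independence across layers,
\begin{align}
K^{H+1}_{gg'}&=\Sigma+b_g^Hb_{g'}^H\one_n\one_n^\top+\tau^2\sum_{h=2}^Hg_hg'_h\operatorname{Cov}\big(\sigma(Z_g^h),\sigma(Z_{g'}^h)\big),\label{eq:last}\\
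K^1_{gg'}&=(K_0-\Sigma)\circ\Big(\one_n\one_n^\top+\tau^2\sum_{h=2}^Hg_hg'_h\,\E[U_g^h(U_{g'}^h)^\top]\Big).\label{eq:first}
\end{align}
For $2\le h\le H$ we have $\norm{K^h_{gg'}}\le Cn\tau^2g_hg'_h$. When both gains equal $M$, all the terms are positive semidefinite (PSD), which gives $K\succeq K_0$. Put
\[
K_c=K_0+b(\tau k)^2\one_n\one_n^\top,\qquad A_c=K_0+b(\tau k)\,b(\tau|g|)\one_n\one_n^\top .
\]
The order relations follow from \eqref{eq:b}. The norm bounds follow from (a), \eqref{eq:last}, \eqref{eq:first} and
\[
\avg_v\sum_{h=2}^Hp_h^{-1}\tau^2g_h(M_{t,v})_h=\eps^2 .
\]
For $g=p$ this identity holds for each $v$, and $A_c=K_c$.

(c) If $\kappa\eps^2\le c$, then (b) gives $\bar A_t\succeq(\lambda-Cn\eps^2)I\succeq(\lambda/2)I$. Now let $\sigma$ be sign-stable, and let $g,g'$ be any gains. Let $\beta,\beta'$ be the standard deviations of $Z_g^h(i),Z_{g'}^h(i)$, and put $Q=\E[X_g^{h-1}(X_{g'}^{h-1})^\top]/(\beta\beta')$. The Hermite expansion gives
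\begin{align*}
\operatorname{Cov}\big(\sigma(Z_g^h),\sigma(Z_{g'}^h)\big)&=\sum_{q\ge1}\sigma_q(\beta)\sigma_q(\beta')\,Q^{\circ q},\\
\E\big[\sigma'(Z_g^h)\sigma'(Z_{g'}^h)^\top\big]&=\sum_{q\ge1}\frac{q\,\sigma_q(\beta)\sigma_q(\beta')}{\beta\beta'}\,Q^{\circ(q-1)}.
\end{align*}
The coefficients are nonnegative, so by the Schur product theorem both matrices are PSD whenever $Q$ is. Also $b_g^hb_{g'}^h\ge0$, because $\sigma_0$ keeps its sign. Formula \eqref{eq:last}, truncated at layer $h$, now shows by induction that every $\E[X_g^h(X_{g'}^h)^\top]$ is PSD. A downward induction shows the same for $\E[D_g^h(D_{g'}^h)^\top]$ and $\E[U_g^h(U_{g'}^h)^\top]$. Thus every $K^h_{gg'}$ is PSD, and $K^1_{gg'}+K^{H+1}_{gg'}\succeq K_0$. Hence $\bar A_t\succeq K_0$.
\end{proof}

\begin{lem}[Activations]\label{lem:act}
Softplus, sigmoid, tanh, erf, GELU and SiLU are sign-stable. If $\sigma$ is not a polynomial and no two inputs are parallel, then $K_0\succeq\Sigma\succ0$.
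\end{lem}
\begin{proof}
Each listed activation has $\sigma^{(j)}(x)=\int\cos(\xi x)\,\pi(d\xi)$ for a finite measure $\pi\ge0$. For sigmoid, tanh and erf take $j=1$, and for softplus take $j=2$: the logistic and Gaussian densities $\rho$ have positive Fourier transforms. For GELU and SiLU take $j=2$: here $\sigma''=2\rho+x\rho'$ has transform $\hat\rho-\xi\hat\rho'\ge0$, since $\hat\rho$ decreases in $|\xi|$. For $q\ge j$, Gaussian integration by parts gives
\[
\sqrt{q!}\,\sigma_q(\beta)=\beta^j\operatorname{Re}\int(\mathrm i\beta\xi)^{q-j}e^{-\beta^2\xi^2/2}\,\pi(d\xi),
\]
whose sign does not depend on $\beta$. Since $\sigma^{(j-1)}-\sigma^{(j-1)}(0)$ is odd, $\sigma_{j-1}(\beta)=\beta^{j-1}\sigma^{(j-1)}(0)$. If $j=2$, then $\sigma_0(\beta)$ starts at $\sigma(0)\ge0$ and has derivative $\beta\,\E\sigma''(\beta Z)\ge0$.

For the second claim, let $G$ be the Gram matrix of the inputs. Then $\Sigma=c_\sigma\sum_{q\ge1}\sigma_q(1)^2G^{\circ q}$. Infinitely many coefficients are positive and $G^{\circ q}\to I$, so $\Sigma\succ0$. Finally, $K_0-\Sigma$ is a Gram matrix.
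\end{proof}

\subsection{One Synchronization Round}
Since $\eta\le c/n$, the matrix $P=I-\eta K$ satisfies $0\preceq P\preceq(1-\eta\lambda)I$. Define
\[
\varphi_j=\eta\sum_{i=0}^{j-1}P^i,\qquad \varphi=\varphi_\ell=K^{-1}(I-P^\ell),\qquad \norm r_\varphi^2=r^\top\varphi r .
\]
From $(1-x)^\ell\le1/(1+\ell x)$ on $[0,1]$ we get
\begin{equation}\label{eq:phi}
\norm\varphi\le\eta\sum_{j<\ell}\norm{P^j}\le s,\qquad
K\preceq\varphi^{-1}\preceq K+\tfrac1sI,\qquad
\norm{P^\ell}\le1-\tfrac{\lambda s}2 .
\end{equation}

\begin{lem}[One round]\label{lem:round}
Work on the event of Lemma~\ref{lem:conc}, with $\zeta\le\lambda/2$. Let $r_{t,v}=f_{M_{t,v}}(\theta_t)-y_{t,v}$ and $\Lambda_t=2\sqrt s\max_v\norm{r_{t,v}}_\varphi$. Suppose that $\theta_t\in\mathcal B(R/2)$ and $\norm{r_{t,v}}_\varphi\le R/6$ for all $v$.

Then the iterates of worker $v$ stay within distance $3\norm{r_{t,v}}_\varphi$ of $\theta_t$, so they and $\theta_{t+1}$ lie in $\mathcal B(R)$. The worker's successive residuals $\rho_0=r_{t,v},\rho_1,\dots$ satisfy $\eta\sum_{j<\ell}\norm{\rho_j}\le\Lambda_t$. With $\alpha_{t,v}=\eta\sum_{j<\ell}\rho_j$, for all $g'\in\mathcal G$,
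\begin{equation}\label{eq:round}
\norm{\varphi^{-1}\alpha_{t,v}-r_{t,v}}\le\zeta\Lambda_t,\qquad
\norm{f_{g'}(\theta_{t+1})-f_{g'}(\theta_t)+\avg_v\Psi_{g'}\Psi_{t,v}^*\alpha_{t,v}}\le\zeta\Lambda_t .
\end{equation}
\end{lem}
\begin{proof}
Fix a worker with mask $M$ and local iterates $\vartheta_0=\theta_t,\vartheta_1,\dots$. Suppose that $\vartheta_0,\dots,\vartheta_{l-1}\in\mathcal B(R)$ for some $1\le l\le\ell$. On $\mathcal B(R)$ we have $\norm{J_M(\theta)J_M(\theta')^\top-K}\le\zeta$. Integrating the Jacobian along each step therefore gives $\rho_{j+1}=P\rho_j+\eta e_j$ with $\norm{e_j}\le\zeta\norm{\rho_j}$, for $j\le l-2$. Since $\norm{P^j\rho_0}^2\le\norm{P^j}\ip{\rho_0,P^j\rho_0}$, Cauchy--Schwarz and \eqref{eq:phi} give
\[
\eta\sum_{j<\ell}\norm{P^j\rho_0}\le\sqrt s\,\norm{\rho_0}_\varphi .
\]
Hence $\Lambda=\eta\sum_{j<l}\norm{\rho_j}$ satisfies $\Lambda\le\sqrt s\norm{\rho_0}_\varphi+\zeta s\Lambda$. As $\zeta s\le1/2$, we get $\Lambda\le2\sqrt s\norm{\rho_0}_\varphi$. Moreover, since $\norm{\varphi^{-1}\varphi_j}\le1$,
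\[
\alpha:=\eta\sum_{j<l}\rho_j=\varphi_l\rho_0+\eta\sum_{j\le l-2}\varphi_{l-1-j}e_j=\varphi_l\rho_0+\varphi e,\qquad\norm e\le\zeta\Lambda .
\]
Thus $\norm{K^{1/2}\alpha}\le\norm{\rho_0}_\varphi+\sqrt s\,\zeta\Lambda\le2\norm{\rho_0}_\varphi$. Expanding the square of $\vartheta_l-\vartheta_0=-\eta\sum_{j<l}J_M(\vartheta_j)^\top\rho_j$ gives
\[
\norm{\vartheta_l-\vartheta_0}^2\le\alpha^\top K\alpha+\zeta\Lambda^2\le6\norm{\rho_0}_\varphi^2 .
\]
So $\vartheta_l\in\mathcal B(R)$, and the induction reaches $l=\ell$. Each layer of $\theta_{t+1}$ is an average of layers of such iterates, so $\theta_{t+1}\in\mathcal B(R)$.

It remains to prove the second part of \eqref{eq:round}. Restoring the worker index, the aggregation rule reads
\begin{equation}\label{eq:agg}
\theta_{t+1}^h-\theta_t^h=-p_h^{-1}\avg_v\,\eta\sum_{j<\ell}J^h_{M_{t,v}}(\vartheta_{v,j})^\top\rho_{v,j}.
\end{equation}
Integrate $J_{g'}$ along the segment from $\theta_t$ to $\theta_{t+1}$ and apply Lemma~\ref{lem:conc}. The total error is at most $\zeta\Lambda_t$, because $\avg_v\sum_hp_h^{-1}\mu_h(g')\mu_h(M_{t,v})=2+\tau^2|g'|\le3$.
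\end{proof}

\subsection{Exact Convergence}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\mathcal G=\mathcal M\cup\{g\}$ and $r_t=f_g(\theta_t)-y$. Given the matrices, each initial output is centered Gaussian with variance $\norm{x^H}^2\le C$. So, with probability at least $1-\delta$, Lemma~\ref{lem:conc} holds and $\norm{r_0}^2\le Cn\log(2n/\delta)$. Here we take
\[
R^2=C_0\,\kappa(1+\kappa\eps^2)\log(2n/\delta),
\]
with $C_0$ chosen at the end. The width condition makes $\zeta/\lambda$ as small a constant as we wish, and no constant below depends on $C_0$.

\emph{Spectral bounds.} Recall that $n\eps^2\le1/s$ and $\lambda s\le1$. By \eqref{eq:phi} and Lemma~\ref{lem:struct}(b,c), both $A=\bar A_t$ and $A=A_c$ satisfy
\begin{equation}\label{eq:spec}
\varphi^{-1}\preceq A+\tfrac CsI\preceq\tfrac{C'}{\lambda s}A .
\end{equation}
In the other direction, $A_c\preceq CK+Cn\eps^2I\preceq C'\varphi^{-1}$, and hence $\avg_v\norm{\varphi^{1/2}A_{t,v}\varphi^{1/2}}\le C$. So the symmetric matrix $\varphi^{1/2}\bar A_t\varphi^{1/2}$ has its spectrum in $[2c_1\lambda s,C]$ for a constant $c_1>0$.

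We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\theta_t\in\mathcal B(R/2),\qquad \norm{r_t}_\varphi\le(1-c_1\gamma\lambda s)^t\norm{r_0}_\varphi .
\end{equation}

\emph{Contraction.} Assume \eqref{eq:ind} up to $t$. With shifted targets, $r_{t,v}=\gamma r_t$ for every worker. Since $\norm{r_t}_\varphi\le\norm{r_0}/\sqrt\lambda\le R/6$, Lemma~\ref{lem:round} applies with $\Lambda_t=2\gamma\sqrt s\norm{r_t}_\varphi$. By \eqref{eq:round} and the spectral bounds, for $\gamma\le c$,
\[
\norm{r_{t+1}}_\varphi\le\norm{(I-\gamma\bar A_t\varphi)r_t}_\varphi+C\sqrt s\,\zeta\Lambda_t
\le(1-2c_1\gamma\lambda s+C\gamma\zeta s)\norm{r_t}_\varphi .
\]
For small $\zeta/\lambda$ this is the second part of \eqref{eq:ind} at $t+1$.

\emph{Distance from initialization.} Summing the geometric series gives $\Lambda:=\sum_{t'\le t}\Lambda_{t'}\le C\norm{r_0}/\lambda$. For a residual block, \eqref{eq:agg} and $\tau\le\eps$ give $\norm{\theta_{t+1}^h-\theta_0^h}_F^2\le Cn\eps^2\Lambda^2$. For the first and last layers, put $\bar\alpha=\sum_{t'\le t}\avg_v\alpha_{t',v}$, so that $\norm{\bar\alpha}\le\Lambda$. Sum \eqref{eq:agg} over the rounds and expand the square. Lemmas~\ref{lem:conc} and~\ref{lem:struct}(b) give
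\[
\sum_{h\in\{1,H+1\}}\norm{\theta_{t+1}^h-\theta_0^h}_F^2\le\bar\alpha^\top K_c\bar\alpha+C(n\eps^2+\lambda)\Lambda^2 .
\]
Summing \eqref{eq:round} over the rounds gives $A_c\bar\alpha=r_0-r_{t+1}+O((n\eps^2+\lambda)\Lambda)$. We also have $\norm{r_0-r_{t+1}}_\varphi\le2\sqrt s\norm{r_0}$. By \eqref{eq:spec},
\[
\bar\alpha^\top A_c\bar\alpha\le2\sqrt s\,\norm{\varphi^{-1/2}\bar\alpha}\norm{r_0}+C(n\eps^2+\lambda)\Lambda^2
\le C\sqrt{\bar\alpha^\top A_c\bar\alpha/\lambda}\;\norm{r_0}+C(n\eps^2+\lambda)\Lambda^2 .
\]
Hence $\bar\alpha^\top K_c\bar\alpha\le\bar\alpha^\top A_c\bar\alpha\le C(1+\kappa\eps^2)\norm{r_0}^2/\lambda$. So the squared displacement of every layer is at most $C(1+\kappa\eps^2)\norm{r_0}^2/\lambda$. This is at most $R^2/4$ for large $C_0$, which completes the induction.

By \eqref{eq:phi}, the condition number of $\varphi$ is at most $s(\norm K+1/s)\le1+Cns$. Squaring \eqref{eq:ind} and returning to the Euclidean norm proves the theorem.
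\end{proof}

\subsection{The Error Floor}
From now on the targets are plain. We condition on the masks of the first $T$ rounds, and let $\mathcal G$ consist of these masks, $\one$ and $p$. Define $B_t=\avg_v\Psi_{t,v}^*\varphi\Psi_{t,v}$. Only a fraction $p_h$ of the workers hold layer $h$, so Cauchy--Schwarz in each layer gives
\begin{equation}\label{eq:cs}
\norm{\avg_v\Psi_{t,v}^*\alpha_v}^2\le\avg_v\alpha_v^\top K\alpha_v\qquad\text{for all }\alpha_1,\dots,\alpha_S\in\R^n.
\end{equation}
Together with $\varphi K\varphi\preceq\varphi$, this gives $B_t^2\preceq B_t$. Hence $\norm{I-B_t}\le1$.

Let $\Phi_0:\mathcal H\to\R^n$ have rows
\[
\big(\sqrt{c_\sigma}\,\sigma'(Z^1(i))D\otimes x_i,\ 0,\dots,0,\ X^1(i)-\E X^1(i)\big).
\]
By independence, $\Psi_g\Phi_0^*=\Phi_0\Phi_0^*=K_0$ for every $g\in\mathcal G$. So $w_*=\Phi_0^*K_0^{-1}y$ satisfies $\norm{w_*}^2\le Y$ and $\Psi_gw_*=y$ for all $g$ at once.

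\begin{lem}[Linearization]\label{lem:track}
Let $\eta\le c/n$ and $m\ge N^C$. On an extension of the probability space there is a standard Gaussian vector $w\in\mathcal H^{H+1}$ with the following property. Set $w_0=w-w_*$ and $w_{t+1}=(I-B_t)w_t$. With probability at least $1-\delta/2$,
\[
\norm{f_g(\theta_t)-y-\Psi_gw_t}\le N^Cm^{-1/5}\qquad(g\in\mathcal G,\ t\le T).
\]
\end{lem}
\begin{proof}
We apply Lemma~\ref{lem:conc} with $R$ a fixed power of $N$, chosen below. Since $\iota\le C\log m$, this gives $\zeta\le N^Cm^{-2/5}$.

Given the matrices, the vector $(f_g(\theta_0))_{g\in\mathcal G}$ is centered Gaussian. Its covariance $\widehat Q$ is within $|\mathcal G|\zeta$ of $Q=(K^{H+1}_{gg'})_{g,g'}$. Write this vector as $\widehat Q^{1/2}\xi$ with $\xi$ standard Gaussian. The vector $Q^{1/2}\xi$ has the law of $(\Psi_gw)_g$, so we may choose $w$ to make the two equal. With probability at least $1-\delta/4$, both $\norm\xi$ and $\norm w$ are at most $N^C$. For PSD matrices, $\norm{\widehat Q^{1/2}-Q^{1/2}}\le\norm{\widehat Q-Q}^{1/2}$ \citep[Theorem~X.1.1]{bhatia}. Therefore
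\[
\Delta_0:=\max_g\norm{f_g(\theta_0)-\Psi_gw}\le N^Cm^{-1/5}.
\]

Suppose that Lemma~\ref{lem:round} applies in all rounds before $t$. Put $\Delta_t=\Delta_0+\zeta\sum_{t'<t}\Lambda_{t'}$ and $\tilde w_t=w_0-\sum_{t'<t}\avg_v\Psi_{t',v}^*\alpha_{t',v}$. By \eqref{eq:round},
\[
\norm{f_g(\theta_t)-y-\Psi_g\tilde w_t}\le\Delta_t,\qquad
\norm{\varphi^{-1}\alpha_{t',v}-\Psi_{t',v}\tilde w_{t'}}\le\Delta_t\quad(t'<t).
\]
By \eqref{eq:cs}, $\norm{\tilde w_{t'+1}-(I-B_{t'})\tilde w_{t'}}\le\sqrt s\,\Delta_t$. Nonexpansiveness then gives $\norm{\tilde w_t-w_t}\le T\sqrt s\,\Delta_t$.

We have $\norm{w_t}\le\norm{w_0}$ and $\norm{\Psi_g}^2\le CnS$. So, as long as $\Delta_t\le1$, we have $\norm{r_{t,v}}_\varphi\le N^{C_1}$ with $C_1$ independent of $R$. Choose $R=N^{C_1+4}\ge6TN^{C_1}$. Each layer moves by at most $3N^{C_1}$ per round, so Lemma~\ref{lem:round} applies in round $t<T$ as well. It gives $\Delta_{t+1}\le\Delta_0+2\zeta T\sqrt sN^{C_1}\le N^Cm^{-1/5}\le1$. The induction therefore reaches $T$, and the claimed bound follows.
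\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\bar\eps=\eps\sqrt{\log N}$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-\delta/4$ every mask $M$ in use satisfies $\tau|\sum_{2\le j\le h}(M_j-p_j)|\le C\bar\eps$ for all $h$. Fix such masks.

Let $\hat r_t=\Psi_pw_t$ and $\Xi_{t,v}=A_{t,v}-K$, so that $\norm{\Xi_{t,v}}\le Cn\eps^2$ by Lemma~\ref{lem:struct}(b). Since $K\varphi=I-P^\ell$,
\begin{equation}\label{eq:rec}
\hat r_{t+1}=P^\ell\hat r_t-\avg_v\Xi_{t,v}\varphi\hat r_t-(I-P^\ell)E_tw_t-E'_tw_t,
\end{equation}
where
\[
E_t=\avg_v\Psi_{t,v}-\Psi_p,\qquad E'_t=\avg_v\Xi_{t,v}\varphi(\Psi_{t,v}-\Psi_p).
\]
We claim that the Hilbert--Schmidt norms satisfy
\begin{equation}\label{eq:hs}
\norm{E_t}_{HS}\le C\sqrt n\,\eps\bar\eps,\qquad \norm{E'_t}_{HS}\le Cn\eps^2s\cdot\sqrt n\,\eps .
\end{equation}

\emph{Single workers.} Fix an input, and let $g'$ be $p$ or a mask $M$. By independence of the increments, $D^h_{g'}-D$ and the centered part of $X^h_{g'}-X^1$ have $L^2$ norm $O(\eps)$. By Lemma~\ref{lem:struct}(a), $|b_M^h-b_p^h|\le C\bar\eps$ and $|b_M^H-b_p^H|\le C\eps^2$. Gaussian copies preserve $L^2$ distances, and the $D$'s are independent of the $Z$'s. Hence
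\[
\norm{X_M^h-X_p^h}+\norm{Z_M^h-Z_p^h}+\norm{U_M^h-U_p^h}+\norm{V_M^h-V_p^h}\le C\bar\eps,
\]
and the rows of $\Phi_M^h-\Phi_p^h$ have norm $O(\eps)$ for $h\in\{1,H+1\}$. For a residual block,
\[
p_h^{-1/2}\avg_v\norm{\Phi^h_{M_{t,v}}-\Phi_p^h}_{HS}\le C\tau\sqrt{np_h}.
\]
The squares of these bounds sum to $Cn\eps^2$. This proves the bound on $E'_t$.

\emph{Cancellation between workers.} Write $M_v=M_{t,v}$. Because $\avg_vM_{v,h}=p_h$,
\[
\avg_vX^H_{M_v}-X_p^H=\tau\sum_{h=2}^H\avg_vM_{v,h}\big(\sigma(Z^h_{M_v})-\sigma(Z_p^h)\big).
\]
The mean is $O(\eps^2)$. The summands are independent across $h$, so the variance is at most $C\tau^2\sum_{h=2}^Hp_h^2\bar\eps^2\le C\eps^2\bar\eps^2$. The same argument, with $V^h$ in place of $\sigma(Z^h)$, bounds $\avg_vD^1_{M_v}-D_p^1$ and hence the first layer of $E_t$. In a residual block, the row of $E_t$ is
\[
p_h^{-1/2}\tau\avg_vM_{v,h}\big(U^h_{M_v}\otimes X^{h-1}_{M_v}-U_p^h\otimes X_p^{h-1}\big),
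\]
which has norm $O(\tau\sqrt{p_h}\,\bar\eps)$. Summing squares proves \eqref{eq:hs}.

\emph{Solving the recursion.} The vector $w_t$ is the image of $w-w_*$ under a deterministic map of norm at most one. Gaussian tails for the $2nT$ rows show that, with probability at least $1-\delta/4$,
\[
\norm{Ew_t}\le C\norm E_{HS}\sqrt{Y\log N}\qquad(E\in\{E_t,E'_t\},\ t<T).
\]
Define $o_0=0$ and $o_{t+1}=P^\ell o_t-(I-P^\ell)E_tw_t$. Since $x^j(1-x)\le1/(j+1)$ on $[0,1]$,
\[
\norm{o_t}\le(1+\log T)\max_{t'<T}\norm{E_{t'}w_{t'}}\le C\sqrt{nY}\,\eps^2\log^2N .
\]
The assumption $\kappa\eps^2\le c$ gives $\norm{\Xi_{t,v}\varphi}\le\lambda s/4$. By \eqref{eq:phi} and \eqref{eq:rec},
\[
\norm{\hat r_{t+1}-o_{t+1}}\le\big(1-\tfrac{\lambda s}4\big)\norm{\hat r_t-o_t}+\tfrac{\lambda s}4\norm{o_t}+\norm{E'_tw_t}.
\]
Therefore
\[
\norm{\hat r_t}\le\big(1-\tfrac{\lambda s}4\big)^t\norm{\hat r_0}+C\sqrt{nY}\,(\eps^2+\kappa\eps^3)\log^2N .
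\]
Since $\eps\ge\tau\ge1/N$, the error in Lemma~\ref{lem:track} is at most $\eps^2$ when $m$ is a large enough power of $N$. Replace $\hat r_t$ and $\hat r_0$ by the true residuals and square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b_{\rm sub}$ be the common value of $b_M^H$ over all masks. Define
\[
w^\circ=1-b_{\rm sub}\sum_i(\Sigma^{-1}\one_n)_i\big(X^1(i)-\E X^1(i)\big)\in\mathcal H^{H+1}.
\]
Then $\norm{w^\circ}^2\le C\nu$. Since $\operatorname{Cov}(X_g^H,X^1)=\Sigma$, we have $\Psi_gw^\circ=(b_g^H-b_{\rm sub})\one_n$ for every gain $g$. In particular $\Psi_Mw^\circ=0$ for every mask, so $(I-B_t)w^\circ=w^\circ$ in every round.

Split $w$ into its independent components along $w^\circ$ and orthogonal to it. This shows that $\ip{\one_n,\Psi_gw_T}/\sqrt n$ is Gaussian with standard deviation at least
\[
\chi=\sqrt n\,|b_g^H-b_{\rm sub}|/\norm{w^\circ}.
\]
Whatever its mean, its absolute value is at least $\delta\chi/2$ with probability at least $1-\delta/2$. If the error in Lemma~\ref{lem:track} is at most $\delta\chi/4$, then with probability at least $1-\delta$,
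\begin{equation}\label{eq:low}
L_g(\theta_T)\ge c\,\delta^2(n/\nu)\,(b_g^H-b_{\rm sub})^2 .
\end{equation}

(a) We may assume $k<H-1$. After its first $k$ residual blocks, the unscaled network has mean $b_{\rm sub}$. Each further block adds $\tau\E\sigma(Z_\one^h)\ge\tau\log2$, by Jensen's inequality. So $b_\one^H-b_{\rm sub}\ge\tau(H-1-k)\log2$.

(b) Let $\eps^2=\tau^2k$. For softplus, $b(0)>0$, $F\ge\log2$, and $F'(x)=x\,\E\sigma''(\sqrt{x^2+\varsigma^2}\,Z)$ is locally Lipschitz with $F'(b(0))>0$. Let $\Theta(x)=\int_{b(0)}^xdu/F(u)$, and let $g'$ be $p$ or a mask. Every $b^h_{g'}$ is within $O(\tau k)$ of $b(0)$, and $\eps^2\le\tau k$. So \eqref{eq:euler} and Taylor's formula give
\[
\Theta(b_{g'}^h)-\Theta(b_{g'}^{h-1})=\tau g'_h\big(1+O(\eps^2)\big)-\tfrac12\tau^2g_h'^2\big(F'(b(0))+O(\tau k)\big).
\]
Sum over $h$ for both choices of $g'$ and subtract. The first-order terms both equal $\tau k$ and cancel, leaving
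\[
\Theta(b_p^H)-\Theta(b_{\rm sub})=\tfrac12F'(b(0))\,\tau^2\sum_hp_h(1-p_h)+O(\tau k\,\eps^2)\ge c\eps^2
\]
under the assumptions of (b). Since $0<\Theta'\le1/\log2$, we get $b_p^H-b_{\rm sub}\ge c\eps^2$.

In both cases $\chi\ge c\tau^2/\sqrt\nu$. As $\tau,\delta\ge1/N$, the condition $m\ge(N\nu)^C$ makes the error in Lemma~\ref{lem:track} at most $\delta\chi/4$. Both claims now follow from \eqref{eq:low}.
\end{proof}

\end{document}
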